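# Robust Satisficing Below the Minimax Rate: Shorter Confidence Intervals for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xu and Zhan (2024) derived two-sided confidence intervals for the optimal loss from the Robust Satisficing (RS) model. With $N$ observations in dimension $m\ge3$, their remainder has order $N^{-1/m}$, and they left this curse of dimensionality open. Later improvements restrict either the loss class or the distribution. We improve the remainder with neither restriction, and we determine how far it can be improved. Our intervals center RS at a thresholded estimate of the distribution. They are valid in finite samples for all Lipschitz losses under a third-moment bound, and their remainder is $o(N^{-1/m})$ for every fixed distribution. More precisely, for every $D\ge1$, outside fewer than $D$ dyadic ranges of sample sizes the remainder is at most of order
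$$\big(N\min\{D^{(m-2)/2},\,D\log N\}\big)^{-1/m}.$$
For most sample sizes on the logarithmic scale, this is $(N\log^\kappa N)^{-1/m}$ with $\kappa=\min\{(m-2)/2,\,2\}$. We prove matching lower bounds for all valid confidence intervals. The upper bounds extend to generalization error and to distribution shift.

## 1. Introduction

A decision fitted to a sample is deployed under a distribution that differs from that sample. Robust optimization models protect against this difference. Distributionally Robust Optimization (DRO) minimizes the worst expected loss over a Wasserstein ball around a nominal distribution $Q$ (Mohajerin Esfahani and Kuhn, 2018). The Robust Satisficing (RS) model of Long, Sim and Zhou (2023) instead fixes a reference value $\tau$ and solves
$$
k_\tau=\min_{x\in\mathcal X,\ k\ge0}k\quad\text{s.t.}\quad \mathbb E_P[h(x,\xi)]-\tau\le k\,d_W(P,Q)\quad\text{for all }P. \tag{1}
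$$
Here $x$ is the decision, $\xi\in\mathbb R^m$ is the observation, $h$ is the loss, and $d_W$ is the type-1 Wasserstein distance. The value $k_\tau$ is called the fragility.

Li, Xu and Zhan (2024) began the statistical study of (1), taking for $Q$ the empirical distribution $\hat P_N$ of a sample from $P^*$. Write $J(P)=\inf_x\mathbb E_P[h(x,\xi)]$ and $J^*=J(P^*)$. Their main theorem assumes that $P^*$ has an exponential moment and that $h$ is $L$-Lipschitz in $\xi$. It states that, with probability at least $1-\beta$, the RS decision $\hat x_N$ satisfies
$$
J(\hat P_N)-Lr_N\le J^*\le \mathbb E_{P^*}[h(\hat x_N,\xi)]\le\tau+k_\tau r_N, \tag{2}
$$
where $r_N\asymp(\log(2/\beta)/N)^{1/m}$ for $m\ge3$ and large $N$. They name the exponent $1/m$, and lower bounds, as open directions.

Faster rates are known under further hypotheses. Root-$N$ bounds hold for loss classes of limited complexity, both for DRO (Gao, 2023) and for RS (Li, Mao, Xu and Zhan, 2026). The latter work uses a bounded domain and a sup-norm entropy integral, which is infinite for the class of all Lipschitz functions. One can also assume that $P^*$ has low intrinsic dimension (Weed and Bach, 2019) or a smooth density (Niles-Weed and Berthet, 2022; Deo and Randrianarisoa, 2023).

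Without such hypotheses, $N^{-1/m}$ is the minimax rate for estimating $P^*$ (Singh and Póczos, 2018). However, the hard distribution in that lower bound changes with $N$. This leaves the following question:

*With no further assumption on the loss or the distribution, can the remainder in (2) be improved, and by how much?*

### 1.1. Contributions

1) We obtain (2) with a data-driven nominal distribution and remainder, assuming only a third moment. The remainder is never of larger order than $r_N$, and it is $o(r_N)$ for every fixed $P^*$.

2) We bound, uniformly in $P^*$, the number of dyadic ranges of $N$ on which the gain can be small. For most $N$, the effective sample size is multiplied by $\log^\kappa N$, where
$$\kappa=\min\{(m-2)/2,\ 2\}.$$

3) We prove matching lower bounds at a fixed confidence level, for all procedures. In particular, neither the exponent $1/m$ nor the exponent $\kappa$ can be increased.

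4) We improve the generalization and distribution shift bounds. For generalization, the effective sample size is multiplied by $\log^{(m-2)/2}N$ for most $N$.

The closest phenomenon we know is due to Brown, Low and Zhao (1997): over Sobolev classes, an estimator can beat the minimax rate at every fixed function. In our setting, positivity of the measure takes the place of the Sobolev constraint. For singular distributions, the empirical measure is already known to have error $o(N^{-1/m})$ (Barthe and Bordenave, 2013).

## 2. Set up

Throughout, $m\ge3$, the set $\Xi\subseteq\mathbb R^m$ is closed, and $h\ge0$. The observations are i.i.d. from $P^*$. In (1), $P$ ranges over distributions on $\Xi$ with a finite first moment. The letters $C,c$ denote positive constants that depend only on $m$ and may change from line to line.

### 2.1. Reference Value $\tau$

Any $\tau$ for which (1) is feasible is allowed, including one chosen from the data. The usual choice is $\tau_\epsilon=(1+\epsilon)J(Q)$ with $\epsilon\ge0$.

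If $h$ is $L$-Lipschitz in $\xi$ and $\mathbb E_Q[h(x,\xi)]\le\tau$, then $(x,L)$ is feasible. Hence $k_\tau\le L$, as in Lemma 1 of Li, Xu and Zhan (2024). We write $(\hat x_N,k_\tau)$ for a solution of (1). If the minimum is not attained, any feasible pair with $k\le L$ may be used.

### 2.2. Nominal Distribution

Li, Xu and Zhan note that nominal distributions other than $\hat P_N$ are admissible. We construct one, $Q_N$, together with a remainder $\hat r_N$.

The construction combines block thresholding (Hall, Kerkyacharian and Picard, 1998), quadratic error estimates (Robins and van der Vaart, 2006), and Chebyshev estimators for unseen cells (Wu and Yang, 2019). It also uses the shell decomposition of Fournier and Guillin (2015) and median aggregation (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).

Bisect $K=[0,1)^m$ repeatedly, cycling through the coordinates. Level $j\ge0$ consists of $2^j$ half-open cells $v$, and we write $|v|=j$. The halves of $v$ are $v^+$ and $v^-$, and $U_v$ is the uniform distribution on $v$. For a measure $\mu$ on $K$, put
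$$s_v=\mu(v),\qquad d_v=\mu(v^+)-\mu(v^-).$$
For integers $q\ge1$ and $z\ge0$, define
$$
F_q(\lambda)=\prod_{l=1}^{q-1}\Big(1-\frac{\lambda}{8q\sin^2(\pi l/q)}\Big),\qquad G_q(z)=\frac{d^z}{d\lambda^z}F_q(\lambda)^2\Big|_{\lambda=0}.
$$

**Step 1: the unit cube.** Let $\mu(K)\le1$ and $n=2^t$, where $t\ge100$ is an integer. Suppose we observe three independent Poisson processes with intensity $n\mu$.

- Let $X_v$ be the count of the first process in $v$.
- Let $\hat d_v$ be the count of the second process in $v^+$ minus its count in $v^-$, divided by $n$. Let $\hat s$ be its total count divided by $n$.
- Define $\hat d'_v$ in the same way from the third process.

Set $\eta=n^{-2/5}$, $\sigma=n^{-1/8}$ and $\bar j=\lfloor5t/4\rfloor$. For each $j\le\bar j$ and each $i\ge0$ such that $b=2^{t+i-j}$ lies in $[2,2n]$, form the block
$$A_{ij}=\{v:|v|=j,\ b/2\le X_v<b\},$$
dropping the lower constraint when $i=0$. Compute
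$$
V_{ij}=\frac nb\sum_{v\in A_{ij}}\hat d_v\hat d_v',\qquad e_{ij}=\min\Big\{2b^{-1/2}+\eta,\ 2\sqrt{|V_{ij}|+\sigma}\Big\}.
$$
The two entries bound the errors of keeping and of discarding the block. If the first attains the minimum, set $\tilde d_v=\hat d_v$ on the block. For all other cells, set $\tilde d_v=0$.

At levels $t\le j\le\bar j$, the cells with $X_v=0$ lie in no block and need a separate error bound. Let $q_*$ be the largest power of two not exceeding $t/100$. Put $q_j=\min\{2^{j-t},q_*\}$ and $H_j=2^{j-t}/q_j$. With $q$ ranging over $1,2,4,\dots$, define
$$W_{qj}=qn\sum_{|v|=j}G_q(X_v)\hat d_v\hat d_v',$$
$$
e_j=\min\Big\{1,\ 3\sqrt{H_j(|W_{q_jj}|+\sigma)}\Big\}+3\sum_{q<q_j}\sqrt{|W_{qj}|+\sigma}+\eta.
$$
Set $e_j=0$ for $j<t$. The output is a signed measure and a radius:
$$
\hat\mu=\hat sU_K+\frac12\sum_v\tilde d_v(U_{v^+}-U_{v^-}),\qquad
\hat\rho=\sqrt m\,\eta+m2^{-\bar j/m}+\sum_{j\le\bar j}2^{-j/m}\Big(e_j+\sum_ie_{ij}\Big).
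$$

**Step 2: unbounded support.** Let $M$ satisfy $\mathbb E_{P^*}\|\xi\|^3\le M^3$. Suppose we observe three independent Poisson processes with intensity $nP^*$, where $n=2^t$.

Put $K_l=[-2^{l+1}M,2^{l+1}M)^m$ for $l\ge0$, and $K_{-1}=\emptyset$. By Markov's inequality, the shell $K_l\setminus K_{l-1}$ has probability at most $8^{-l}$. Restrict $8^lP^*$ to this shell, rescale $K_l$ to $K$, and call the resulting measure $\mu_l$. The rescaled points in the shell have intensity $2^{t-3l}\mu_l$.

For $0\le l\le t/4$, apply Step 1 with $t-3l$ in place of $t$ to obtain $(\hat\mu_l,\hat\rho_l)$. Map the measures $8^{-l}\hat\mu_l$ back and add them, obtaining $\hat\nu$. Write
$$\|\nu\|_*=\sup\Big\{\int f\,d\nu: f\text{ is 1-Lipschitz on }\mathbb R^m,\ f(0)=0\Big\}.$$
Fix a countable $d_W$-dense list of finitely supported distributions on $\Xi$. Let $Q$ be the first one that minimizes $\|Q-\hat\nu\|_*$ to within $Mn^{-1/2}$. Output $Q$ and
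$$r=8M\sum_{0\le l\le t/4}4^{-l}\hat\rho_l+3Mn^{-1/2}.$$

For $t$ below an absolute constant $t_0\ge400$, fixed in Appendix B.3, output instead the *trivial pair*. It consists of the point mass at a point of $\Xi$ of least norm, and $r=2M$. The trivial pair always satisfies $d_W(P^*,Q)\le r$.

**Step 3: confidence level.** Let $B$ be the least odd integer with $B\ge8\log(2/\beta)$. Assume $N\ge24B$, and set
$$
t=\Big\lfloor\log_2\frac N{12B}\Big\rfloor,\qquad n=2^t\asymp\frac{N}{\log(2/\beta)}. \tag{3}
$$
Draw $3B$ independent Poisson$(n)$ numbers and cut disjoint subsamples of these sizes from the data. If the data run out, return the trivial pair. Otherwise, Step 2 yields pairs $(Q^\alpha,r^\alpha)$ for $\alpha=1,\dots,B$. Let $Q_N$ be a $Q^\alpha$ that minimizes $\operatorname{median}_{\alpha'}d_W(Q^\alpha,Q^{\alpha'})$, and put
$$\hat r_N=\operatorname{median}_\alpha\{d_W(Q_N,Q^\alpha)+r^\alpha\}.$$

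From now on, (1) is solved with $Q=Q_N$. Since $Q_N$ has finite support, the usual finite-sum reformulation of RS still applies.

## 3. Statistical Properties

**Assumption 1 (Third moment).** $\mathbb E_{P^*}\|\xi\|^3\le M^3$ for a known $M>0$.

This is weaker than the exponential moment behind (2). Knowing $M$ is not an added demand: rescaling $\xi$ shows that the constants in (2) must also depend on a moment bound.

**Assumption 2 (Lipschitz loss).** For every $x$, the function $h(x,\cdot)$ is $L$-Lipschitz.

Nothing is assumed about $\mathcal X$, or about how $h$ depends on $x$.

### 3.1. Confidence Intervals of Optimal Loss

Define the gain factor
$$\psi(D,t)=D^{\frac1m-\frac12}+(Dt)^{-\frac1m}.$$

**Theorem 1 (Confidence intervals).** *Suppose Assumptions 1 and 2 hold. Let $\beta\in(0,1)$ and $N\ge24B$, and let $t,n$ be as in (3).*

*(a) With probability at least $1-\beta$, simultaneously for all feasible $\tau$,*
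$$
J(Q_N)-L\hat r_N\le J^*\le\mathbb E_{P^*}[h(\hat x_N,\xi)]\le\tau+k_\tau\hat r_N. \tag{4}
$$

*(b) For every integer $D\ge1$ there is a set $\mathcal E_D$ of fewer than $D$ integers with the following property. Whenever $t\notin\mathcal E_D$, with probability at least $1-\beta$, (4) holds and*
$$
\hat r_N\le CM\,n^{-1/m}\,\psi(D,t). \tag{5}
$$
*The set $\mathcal E_D$ depends on $P^*$, but not on $N$, $\beta$ or $h$.*

Coverage holds at every sample size, and the procedure needs no knowledge of $D$ or $\mathcal E_D$. Since $\mathcal E_1$ is empty, the case $D=1$ recovers the remainder in (2). Choosing $\tau=J(Q_N)+L\hat r_N$ gives an interval of length at most $3L\hat r_N$.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(i) For every $P^*$ there is a sequence $\omega_t\to0$ such that, for all $N$ and $\beta$, with probability at least $1-\beta$, (4) holds and $\hat r_N\le\omega_tMn^{-1/m}$. In particular, suppose $\sum_N\beta_N<\infty$ and $\log(1/\beta_N)=o(N)$. Then almost surely (4) holds for all large $N$, and $\hat r_N/r_N\to0$.*

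*(ii) Let $\delta\in(0,1)$ and $T\ge1$. For all but at most $\delta T$ values of $t\le T$, with probability at least $1-\beta$,*
$$\hat r_N\le C\delta^{-1/2}M\,(n\log^\kappa n)^{-1/m}.$$

Table 1 lists the resulting rates. "Most $N$" is meant on the logarithmic scale, as in (ii).

*Table 1. Order of the remainder at a fixed confidence level.*

| Dimension | Remainder in (2) | $\hat r_N$, fixed $P^*$ | $\hat r_N$, most $N$ |
|---|---|---|---|
| $m=3$ | $N^{-1/3}$ | $o(N^{-1/3})$ | $(N\log^{1/2}N)^{-1/3}$ |
| $m=4$ | $N^{-1/4}$ | $o(N^{-1/4})$ | $(N\log N)^{-1/4}$ |
| $m=5$ | $N^{-1/5}$ | $o(N^{-1/5})$ | $(N\log^{3/2}N)^{-1/5}$ |
| $m\ge6$ | $N^{-1/m}$ | $o(N^{-1/m})$ | $(N\log^2N)^{-1/m}$ |

The gain comes from the following lemma.

**Lemma 1 (Oscillation budget).** *Let $\mu$ be any measure on $K$ with mass at most one, and define*
$$\Gamma_{ij}=\sum_{|v|=j}\frac{2^{j-i}d_v^2}{(1+2^{j-i}s_v)^2}.$$
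*Then $\sum_{j\ge0}\Gamma_{ij}\le2$ for every $i\ge0$.*

The quantity $\Gamma_{ij}$ measures oscillation at level $j$ among cells of density at most about $2^i$. A measure can therefore oscillate at many levels only by concentrating, and concentrated mass is easier to estimate. The lemma is a form of the classical square-function bound for nonnegative martingales (Burkholder, 1966). Its use to find good scales resembles the entropy decrement argument of Tao (2016).

**Remark 1.** Changing the nominal distribution is necessary. Let $P^*$ be uniform on $\Xi=[0,1]^m$. Let $x$ range over the 1-Lipschitz functions, with $h(x,\xi)=\sqrt m+x(\xi)-\mathbb E_{P^*}[x]$. For every sample,
$$J^*-J(\hat P_N)=d_W(P^*,\hat P_N)\ge cN^{-1/m},$$
because $N$ balls of radius $2cN^{-1/m}$ cover at most half of the cube. With $\tau=J(\hat P_N)$, inequality (2) thus forces $r_N\ge cN^{-1/m}$ at every $N$.

**Remark 2.** When the loss class has small entropy, a root-$N$ bound such as that of Li, Mao, Xu and Zhan (2026) is sharper than (5). Theorem 1 applies without that restriction. To benefit from both, one can compute two intervals at level $\beta/2$ and report the shorter one with its decision.

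Data-dependent Wasserstein radii and learned centers have also been studied by Figueiredo, Adams and Laurenti (2026) and by Guo (2026). We know of no earlier result that improves the order of the radius at every distribution.

### 3.2. Finite-Sample Generalization Error Bound

The second term of $\psi$ is the cost of verifying accuracy from the data. It does not appear in the bound on the accuracy itself.

**Theorem 2.** *In the setting of Theorem 1(b), let $t\notin\mathcal E_D$ and $\tau=\tau_\epsilon$. With probability at least $1-\beta$,*
$$d_W(P^*,Q_N)\le r_N^\circ:=CM\big(nD^{(m-2)/2}\big)^{-1/m}$$
*and*
$$\mathbb E_{P^*}[h(\hat x_N,\xi)]-J^*\le\epsilon J^*+(2+\epsilon)Lr_N^\circ.$$

### 3.3. Lower Bounds

Let $\Xi=[0,1]^m$. Call a sequence of possibly randomized intervals $\mathcal I_N$ *valid* if $\mathcal I_N$ contains $J(P)$ with probability at least $0.95$, for every $N$ and every $P$ on $\Xi$. The intervals may depend on the loss and need not come from RS. Fix any sample sizes $N_t\in[2^t,2^{t+1})$.

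**Theorem 3 (Optimality).** *There are $c>0$ and $T_0$, depending only on $m$, such that the following hold.*

*(a) For all integers $T\ge T_0$ and $1\le D\le T$, there is a nonnegative 1-Lipschitz loss with this property. For every valid sequence of intervals, a single distribution $P^*$ satisfies*
$$\Pr\big\{|\mathcal I_{N_t}|\ge cN_t^{-1/m}\psi(D,t)\big\}\ge\tfrac12$$
*for at least $D/2$ of the values $t=T,\dots,T+D-1$.*

*(b) For every $\kappa'>\kappa$, there is a nonnegative 1-Lipschitz loss with this property. For every valid sequence of intervals, a single distribution $P^*$ satisfies*
$$\Pr\big\{|\mathcal I_{N_t}|\ge(N_t\log^{\kappa'}N_t)^{-1/m}\big\}\ge\tfrac12$$
*on a set of integers $t$ of upper density at least $1/2$.*

At a fixed confidence level, part (a) matches (5) up to constants, from $D=1$ to $D\asymp\log N$. Part (b) shows that $\kappa$ cannot be increased even if constants may depend on the loss and the distribution.

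Earlier lower bounds of a related kind include the rate $(N\log N)^{-1/m}$ for estimating a Wasserstein distance (Niles-Weed and Rigollet, 2022) and the limits on distribution-free inference for the best risk in a model class (Müller, Luo and Barber, 2025). Theorem 3 differs in quantifying the tradeoff between how hard one distribution is and the number of scales at which it stays hard.

## 4. Guarantees under Distribution Shift

Suppose the decision is deployed under a target distribution $\tilde P$, and write $\Delta=d_W(P^*,\tilde P)$.

**Theorem 4 (Distribution shift).** *In the setting of Theorem 1(a), with probability at least $1-\beta$, simultaneously for all $\tilde P$,*
$$J(Q_N)-L(\hat r_N+\Delta)\le J(\tilde P)\le\mathbb E_{\tilde P}[h(\hat x_N,\xi)]\le\tau+k_\tau(\hat r_N+\Delta).$$
*In the setting of Theorem 2, with probability at least $1-\beta$, simultaneously for all $\tilde P$,*
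$$\mathbb E_{\tilde P}[h(\hat x_N,\xi)]-J(\tilde P)\le\epsilon J(\tilde P)+(2+\epsilon)L(r_N^\circ+\Delta).$$

The coefficients of $\Delta$ have the same form as in Li, Xu and Zhan (2024). In particular, the upper confidence limit still grows with the shift at the rate given by the fragility.

## 5. Conclusions

For general Lipschitz losses, the exponent $1/m$ in RS confidence intervals cannot be increased. The remainder can nevertheless be made $o(N^{-1/m})$ at every distribution, and Theorems 1 and 3 identify the best gain across sample sizes.

The results concern rates. The constants, including $t_0$, are large, and we make no claim about numerical performance or computational cost. We also do not claim optimality of the dependence on $\beta$, or of Theorem 2 for a fixed loss.

## Appendix A. Key Propositions

**Proposition 1 (Kantorovich–Rubinstein duality).** *For distributions with finite first moments, $d_W(P,Q)=\|P-Q\|_*$.*

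Consequently, $|J(P)-J(Q)|\le L\,d_W(P,Q)$ under Assumption 2.

**Proposition 2 (Haar expansion).** *Let $f$ be 1-Lipschitz and put $f_v=\int f\,dU_v$. For a finite measure $\mu$ on a cell $w$,*
$$\int f\,d\mu=s_wf_w+\frac12\sum_{v\subseteq w}d_v(f_{v^+}-f_{v^-}),\qquad |f_{v^+}-f_{v^-}|\le2^{-|v|/m}.$$

*Proof.* We have $s_{v^+}f_{v^+}+s_{v^-}f_{v^-}-s_vf_v=\frac12d_v(f_{v^+}-f_{v^-})$. Sum over levels and use uniform continuity of $f$. The halves of a level-$j$ cell differ by a translation of length $2^{-\lfloor j/m\rfloor-1}\le2^{-j/m}$, which gives the inequality. ∎

**Proposition 3 (Polynomial weights).** *Let $g_q(\lambda)=e^{-\lambda}F_q(\lambda)^2$ for $\lambda\ge0$.*

*(i) If $X\sim\mathrm{Poisson}(\lambda)$, then $\mathbb EG_q(X)=g_q(\lambda)$. Moreover, $|G_q(z)|\le e^{2q}\mathbf 1\{z\le2q\}$.*

*(ii) $g_q(\lambda)\le C(1+q\lambda)^{-2}$.*

*(iii) For every power of two $q'$, with $q$ ranging over powers of two,*
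$$e^{-\lambda}\le3\sqrt{g_{q'}(\lambda)}+3\sum_{q<q'}\sqrt{q\lambda\,g_q(\lambda)}.$$

*Proof.* The function $(\sin q\theta/(q\sin\theta))^2$ is a polynomial of degree $q-1$ in $\sin^2\theta$. Comparing zeros and the value at $0$ gives
$$F_q(8q\sin^2\theta)=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^2,\qquad F_q(-8q\sinh^2\theta)=\Big(\frac{\sinh q\theta}{q\sinh\theta}\Big)^2\le e^{2q|\theta|}.$$
Write $F_q(\lambda)^2=\sum_zc_z\lambda^z$. All zeros are positive, so the coefficients alternate in sign. Thus, for $y\ge0$,
$$\sum_z|c_z|y^z=F_q(-y)^2\le e^{\sqrt{2qy}}. \tag{6}$$

(i) The expectation formula follows from $G_q(z)=z!\,c_z$. For $z\le2q$, use $z!\le(2q)^z$ and (6) with $y=2q$. For larger $z$, we have $c_z=0$.

(ii) For $\lambda\le8q$, the trigonometric formula gives $0\le F_q(\lambda)\le\min\{1,8/(q\lambda)\}$. For $\lambda>8q$, (6) gives $g_q(\lambda)\le e^{-\lambda/2}\le C(1+\lambda^2)^{-2}$, which suffices.

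(iii) If $\lambda=8q\sin^2\theta\le1/q$ with $\theta\in[0,\pi/2]$, then $q\theta\le\pi/(2\sqrt8)$. Hence $\sin q\theta/(q\sin\theta)\ge0.94$ and $g_q(\lambda)\ge1/4$.

So for $\lambda\le1/q'$, the first term on the right is at least one. For $1/q'<\lambda\le1$, so is the term with $1/(2q)<\lambda\le1/q$. For $\lambda>1$, use the term containing $g_1(\lambda)=e^{-\lambda}$. ∎

The next proposition adapts the moment matching used for tolerant testing by Canonne, Jain, Kamath and Li (2022); see also Wu and Yang (2019).

**Proposition 4 (Moment matching).** *Let $q\ge1$, $0<\gamma\le1$ and $\Lambda=2+8q^2/\gamma$. There are random variables $Y\in[1,\Lambda]$ and $Y'\in\{0\}\cup[1,\Lambda]$ with $\mathbb EY\le1+\gamma/4$ and $\Pr\{Y'=0\}=1/4$ such that the following holds. If $0<\lambda\Lambda\le q/12$, the Poisson mixtures with random means $\lambda Y$ and $\lambda Y'$ are within $2^{-q}$ in total variation.*

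*Proof.* Let $g$ be a polynomial of degree at most $q$ with $|g|\le1$ on $[2,\Lambda]$. Markov's polynomial inequality says that each differentiation multiplies the sup norm on this interval by at most $2q^2/(\Lambda-2)=\gamma/4$. Taylor expansion at $2$ then gives $|g(2)-g(0)|\le e^{\gamma/2}-1\le\gamma$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi$ on $[2,\Lambda]$, of total variation at most $\gamma$, with $\int g\,d\pi=g(2)-g(0)$ for all $g$ of degree at most $q$. Put $d\nu=d\pi/(y-1)$. For a polynomial $p$ of degree at most $q$, taking $g(y)=(p(y)-p(1))/(y-1)$ gives
$$\int(p(y)-p(1))\,d\nu=p(0)-2p(1)+p(2).$$
Let $Y$ have law $\nu^+/4$, and let $Y'$ have law $(\delta_0+\delta_2+\nu^-)/4$, each completed to a probability measure by an atom at $1$. By the last display, their first $q$ moments agree. Also $\mathbb EY-1=\pi^+([2,\Lambda])/4\le\gamma/4$.

Expand the Poisson probabilities in powers of the mean. The sum of their absolute differences is at most
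$$\sum_{l>q}\frac{(2\lambda\Lambda)^l}{l!}\le\sum_{l>q}\Big(\frac{eq}{6l}\Big)^l\le2^{-q}.\qquad∎$$

## Appendix B. Proof of Lemmas and Theorems

### B.1. Proof of Lemma 1

Fix $i$ and put
$$\Phi_j=2^{i-j}\sum_{|v|=j}\log(1+2^{j-i}s_v)\in[0,1].$$
For a level-$j$ cell, write $y=2^{j-i}s_v$ and $z=2^{j-i}d_v$. Then $2^{j+1-i}s_{v^\pm}=y\pm z$, and
$$
\log(1+y)-\frac{\log(1+y+z)+\log(1+y-z)}2=-\frac12\log\Big(1-\frac{z^2}{(1+y)^2}\Big)\ge\frac{z^2}{2(1+y)^2}.
$$
Thus $\Phi_j-\Phi_{j+1}\ge\Gamma_{ij}/2$. Sum over $j$. ∎

### B.2. Analysis of Step 1

Let $\|\nu\|_K$ be the supremum of $\int f\,d\nu$ over 1-Lipschitz $f$ that vanish at the center of $K$. For $j\ge t$, put
$$Z_j=\sum_{|v|=j}|d_v|\mathbf 1\{X_v=0\}.$$
Define $\rho^\circ$ by replacing $e_j$ with $Z_j$, for $j\ge t$, in the formula for $\hat\rho$.

**Lemma 2.** *Fix $\mu$ with $\mu(K)\le1$.*

*(i) With probability at least $1-Ct^2n^{-1/5}$, we have $\|\hat\mu-\mu\|_K\le\rho^\circ\le\hat\rho$. Here $C$ is absolute.*

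*(ii) For each $D\ge1$ there is a nonnegative sequence $(y_t)$ with $\sum_ty_t^2\le1$ such that, for all $t\ge100$,*
$$
n^{1/m}\mathbb E\hat\rho\le C\psi(D,t)(1+\sqrt D\,y_t),\qquad n^{1/m}\mathbb E\rho^\circ\le CD^{\frac1m-\frac12}(1+\sqrt D\,y_t). \tag{7}
$$

*Proof.* Put $\lambda_v=ns_v$, so that $\sum_{|v|=j}\lambda_v\le n$. Variables attached to different cells of one level are independent. Both $\hat d_v$ and $\hat d'_v$ have mean $d_v$ and variance $s_v/n$, and $|d_v|\le s_v$. For $b\ge1$,
$$\Pr\{X_v\le b\}\le e\,\mathbb Ee^{-X_v/b}\le e^{1-\lambda_v/(2b)}\le C(1+\lambda_v/b)^{-3}. \tag{8}$$

*Blocks.* The event $X_K<2n$ has probability at least $1-1/n$. On it, $|A_{ij}|\le4n/b$; for $i=0$ this holds because $2^j=n/b$. Also, on this event, the blocks partition each level $j\le\bar j$, apart from the cells with $X_v=0$ when $j\ge t$.

Condition on a first process with $X_K<2n$. The sum $\sum_{A_{ij}}|\hat d_v-d_v|$ has mean at most $\sqrt{|A_{ij}|/n}\le2b^{-1/2}$ and variance at most $1/n$. So, except with probability $n^{-1/5}$,
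$$\sum_{v\in A_{ij}}|\hat d_v-d_v|\le2b^{-1/2}+\eta. \tag{9}$$

Let $\bar V_{ij}=(n/b)\sum_{A_{ij}}d_v^2$, which is the mean of $V_{ij}$ given the first process. We have
$$\operatorname{Var}(\hat d_v\hat d_v')=2d_v^2s_v/n+s_v^2/n^2\le2n^{-4}\lambda_v(1+\lambda_v)^2.$$
Using (8) and $n/b=2^{j-i}$, we get
$$\mathbb E(V_{ij}-\bar V_{ij})^2\le C/n,\qquad\mathbb E\bar V_{ij}\le C\Gamma_{ij}. \tag{10}$$
By the Cauchy–Schwarz and Chebyshev inequalities, except with probability $Cn^{-3/4}$,
$$\sum_{v\in A_{ij}}|d_v|\le2\sqrt{\bar V_{ij}}\le2\sqrt{|V_{ij}|+\sigma}. \tag{11}$$
When (9) and (11) both hold, $\sum_{A_{ij}}|\tilde d_v-d_v|\le e_{ij}$, whichever choice was made for the block.

*Empty cells.* Let $t\le j\le\bar j$. For a power of two $q\le2^{j-t}$, Proposition 3(i)–(ii) gives
$$\bar W_{qj}:=\mathbb EW_{qj}=qn\sum_{|v|=j}d_v^2g_q(\lambda_v)\le C\,\Gamma_{j-t-\log_2q,\ j}. \tag{12}$$
For $q\le q_*$, Proposition 3(i) and (8) give
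$$
\operatorname{Var}W_{qj}\le\frac{q^2e^{4q}}{n^2}\sum_{|v|=j}\Pr\{X_v\le2q\}(\lambda_v^2+\lambda_v)^2\le\frac{Cq^5e^{4q}}n\le Cn^{-1/2}. \tag{13}
$$
For such $q$, it follows that $\bar W_{qj}\le|W_{qj}|+\sigma$ except with probability $Cn^{-1/4}$.

Next, $\mathbb EZ_j=\sum|d_v|e^{-\lambda_v}$ and $\operatorname{Var}Z_j\le\sum s_v^2e^{-\lambda_v}\le1/n$. Proposition 3(iii) and Cauchy–Schwarz yield, for every power of two $q'\le2^{j-t}$,
$$\mathbb EZ_j\le3\sqrt{(2^{j-t}/q')\bar W_{q'j}}+3\sum_{q<q'}\sqrt{\bar W_{qj}}. \tag{14}$$
Take $q'=q_j$ and note that $Z_j\le1$ always. Then $Z_j\le e_j$ except with probability $Ctn^{-1/5}$.

Finally, $|\hat s-s_K|\le\eta$ except with probability $n^{-1/5}$. In Proposition 2, the levels beyond $\bar j$ contribute at most $\frac12\sum_{j>\bar j}2^{-j/m}\le m2^{-\bar j/m}$. A union bound over the $O(t^2)$ blocks and $O(t)$ levels proves (i).

*Expected radius.* Set $\Gamma_{ij}=0$ for $j<0$, and let $t'=t+\log_2q_*$. The map $t\mapsto t'$ is strictly increasing. Define
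$$
u_t=\sum_{i\ge0}2^{-i/m}\sum_{l\in\mathbb Z}2^{l/m}\min\big\{\sqrt{\Gamma_{i,t+i-l}},\,2^{-l/2}\big\},\qquad
w_t=\sum_{i\ge1}2^{-i/m}\min\big\{1,\sqrt{2^i\Gamma_{i,t'+i}}\big\}.
$$
We claim that
$$n^{1/m}\mathbb E\hat\rho\le C(u_t+t^{-1/m}w_t+2^{-ct}),\qquad n^{1/m}\mathbb E\rho^\circ\le C(u_t+2^{-ct}). \tag{15}$$

By (10), (12) and (13), each $\mathbb E|V_{ij}|$ or $\mathbb E|W_{qj}|$ that occurs in $\hat\rho$ is at most $C(\Gamma+\sigma)$, with the corresponding indices on $\Gamma$. Apply Jensen's inequality and separate the contributions of $\Gamma$ and $\sigma$. With $l=t+i-j$, the weight $n^{1/m}2^{-j/m}$ equals $2^{(l-i)/m}$. The contributions of $\Gamma$ are as follows.

- The blocks have $b=2^l$, so they contribute at most $Cu_t$.
- The terms of $e_j$ with $q<q_j$, and its first term when $H_j=1$, have $l=-\log_2q\le0$. Since $\Gamma_{ij}\le2$, they also contribute at most $Cu_t$. The same holds for all terms of (14) with $q'=2^{j-t}$, which bounds $\mathbb EZ_j$.
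- If $H_j=2^i>1$, then $j=t'+i$ and the weight is $q_*^{-1/m}2^{-i/m}$. Since $q_*>t/200$, the first terms of these $e_j$ contribute at most $Ct^{-1/m}w_t$.

All remaining contributions are bounded by a constant times
$$
\sum_{l\ge1}2^{l/m}\min\{\sqrt\sigma,2^{-l/2}\}+\sum_{l\ge0}2^{-l/m}\min\{1,\sqrt{2^l\sigma}\}+t\sqrt\sigma+t^2n^{\frac1m-\frac25}+n^{-\frac1{4m}}.
$$
The two sums are $O(\sigma^{1/2-1/m})$ and $O(\sigma^{1/m})$. Because $m\ge3$, the whole expression is $O(2^{-ct})$. This proves (15).

*Counting scales.* Fix $D$. In $u_t$, the terms with $2^l>D$ sum to at most $CD^{1/m-1/2}$. By Minkowski's inequality and Lemma 1, the other terms form a sequence in $t$ whose $\ell^2$ norm is at most
$$\sqrt2\sum_{i\ge0}2^{-i/m}\sum_{2^l\le D}2^{l/m}\le CD^{1/m}.$$
In $w_t$, the terms with $2^i>D$ sum to at most $CD^{-1/m}$. Since $t\mapsto t'$ is injective, the other terms have $\ell^2$ norm at most
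$$\sqrt2\sum_{2^i\le D}2^{i(1/2-1/m)}\le CD^{1/2-1/m}.$$
In both cases, the bound on the $\ell^2$ norm is $\sqrt D$ times the uniform bound. Divide these two sequences by $D^{1/m}$ and $D^{1/2-1/m}$ respectively, add them to $2^{-ct}$, and divide by a constant. The resulting sequence $(y_t)$ satisfies (7). ∎

### B.3. Proof of Theorems 1, 2 and 4, and Corollary 1

*One run of Step 2.* Each shell uses a parameter $t-3l\ge t/4$. Hence Lemma 2(i) holds for all shells except with probability $Ct^32^{-t/20}$. Choose $t_0\ge400$ so that this is at most $1/20$ for all $t\ge t_0$.

Outside the shells used, $\|\xi\|\ge Mn^{1/4}$. By Assumption 1, this region contributes at most $Mn^{-1/2}$ to $\mathbb E\|\xi\|$. Since $K_l$ has side $2^{l+2}M$,
$$\|\hat\nu-P^*\|_*\le4M\sum_l4^{-l}\|\hat\mu_l-\mu_l\|_K+Mn^{-1/2}.$$
The choice of $Q$ gives $d_W(P^*,Q)\le2\|\hat\nu-P^*\|_*+Mn^{-1/2}$.

Define $r^\circ$ like $r$, with $\rho_l^\circ$ in place of $\hat\rho_l$. For $t<t_0$, put $r^\circ=r$. In both cases, with probability at least $19/20$,
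$$d_W(P^*,Q)\le r^\circ\le r. \tag{16}$$

Apply Lemma 2(ii) to each $\mu_l$, obtaining sequences $y^{(l)}$. Note that $4^{-l}8^{l/m}\le2^{-l}$, and that $\psi(D,t-3l)\le2\psi(D,t)$ for $l\le t/4$. Consider the sequence
$$2^{-t/6}+\mathbf 1\{t\ge t_0\}\sum_{0\le l\le t/4}2^{-l}y^{(l)}_{t-3l}.$$
Its $\ell^2$ norm is bounded by an absolute constant. Divide by that constant to obtain $(y_t)$ with $\sum_t y_t^2\le1$. Then, for all $t\ge1$,
$$
n^{1/m}\mathbb Er\le CM\psi(D,t)(1+\sqrt D\,y_t),\qquad n^{1/m}\mathbb Er^\circ\le CMD^{\frac1m-\frac12}(1+\sqrt D\,y_t). \tag{17}
$$
Here the summand $2^{-t/6}$ covers both the term $3Mn^{-1/2}$ and the case $t<t_0$. Put
$$\mathcal E_D=\{t:Dy_t^2>1\}.$$
This set has fewer than $D$ elements.

*Aggregation.* Extend the data to an infinite i.i.d. sequence, so that the $B$ runs are independent. The total subsample size is Poisson with mean at most $N/4$. It exceeds $N$ with probability at most $e^{(e-1)N/4-N}\le e^{-N/2}\le\beta/2$.

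Call a run good if (16) holds, $r\le10\,\mathbb Er$ and $r^\circ\le10\,\mathbb Er^\circ$. Each run is good with probability at least $3/4$. By Hoeffding's inequality, a majority is good except with probability $e^{-B/8}\le\beta/2$. Work on the event that the data suffice and a majority is good, and put $a=10\,\mathbb Er^\circ$.

Every good run has median distance at most $2a$ to the $B$ runs, and hence so does $Q_N$. Two majorities intersect, so $Q_N$ is within $2a$ of a good run. Therefore $d_W(P^*,Q_N)\le3a$. For every good $\alpha$,
$$d_W(P^*,Q_N)\le d_W(Q_N,Q^\alpha)+r^\alpha\le4a+10\,\mathbb Er.$$
The median $\hat r_N$ obeys the same two bounds. Thus $d_W(P^*,Q_N)\le\hat r_N$ for every $t$. When $t\notin\mathcal E_D$, (17) also gives (5) and $d_W(P^*,Q_N)\le r_N^\circ$.

*From distances to losses.* This step follows Li, Xu and Zhan (2024). Proposition 1 and the constraint in (1) give, for every $P$,
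$$J(Q_N)-L\,d_W(P,Q_N)\le J(P)\le\mathbb E_P[h(\hat x_N,\xi)]\le\tau+k_\tau d_W(P,Q_N).$$
For $\tau=\tau_\epsilon$, combining the outer inequalities with $k_\tau\le L$ yields
$$\mathbb E_P[h(\hat x_N,\xi)]-J(P)\le\epsilon J(P)+(2+\epsilon)L\,d_W(P,Q_N).$$
Taking $P=P^*$ proves Theorems 1 and 2. Taking $P=\tilde P$ and using the triangle inequality proves Theorem 4.

*Corollary 1.* Let $D(t)$ be the largest $D\le t$ with $t\notin\mathcal E_D$. It exists because $\mathcal E_1=\emptyset$, and it tends to infinity because each $\mathcal E_D$ is finite. Part (i) follows with $\omega_t=C\psi(D(t),t)$ and the Borel–Cantelli lemma. For (ii), take $D=\lceil\delta T\rceil$, so that $D\ge\delta t$ for all $t\le T$. ∎

### B.4. Proof of Theorem 3

We first build priors that are hard at many scales at once.

**Lemma 3.** *There are $c>0$ and $T_0$, depending only on $m$, with the following property. Let $\mathcal T$ be a set of integers at least $T_0$. Let $(D_t)_{t\in\mathcal T}$ be nondecreasing powers of two such that*
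$$D_t\le t^2,\qquad\sum_{t\in\mathcal T}1/D_t\le1,\qquad 2^t/D_t\text{ is strictly increasing on }\mathcal T.$$
*Take either $\Delta_t=c2^{-t/m}D_t^{1/m-1/2}$ for all $t$, or $\Delta_t=c(2^ttD_t)^{-1/m}$ for all $t$. Then there are a nonnegative 1-Lipschitz loss and a prior $\Pi$ on distributions on $K$ such that*
$$\int\Pr\nolimits_P\{|\mathcal I_N|\ge\Delta_t\}\,d\Pi(P)\ge\tfrac34$$
*for every valid sequence of intervals, every $t\in\mathcal T$ and every $N\in[2^t,2^{t+1})$.*

*Proof.* Our losses will take values in $[-1,1]$, so adding $1$ makes them nonnegative. For each choice of $\Delta_t$, we construct $\Pi$ and alternative priors $\Pi_t$ with three properties:

1. $J(P)=0$ with $\Pi$-probability at least $0.95$.
2. $J(P)\le-\Delta_t$ with $\Pi_t$-probability at least $0.95$.
3. The laws of the $N$ observations under $\Pi$ and $\Pi_t$ are within $0.05$ in total variation.

These properties suffice. Under $\Pi$, the interval contains $0$ with probability at least $0.9$. It meets $(-\infty,-\Delta_t]$ with probability at least $0.9$ under $\Pi_t$, and hence at least $0.85$ under $\Pi$. So both events occur under $\Pi$ with probability at least $3/4$.

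For a cell $v$, let $\varphi_v(\xi)=\operatorname{dist}(\xi,\mathbb R^m\setminus v)$. Any combination of these functions over disjoint cells, with coefficients in $[-1,1]$, is 1-Lipschitz. Also $\int\varphi_v\,dU_v\asymp2^{-|v|/m}$. Below, $j_0$ is a large integer depending only on $m$, and $T_0$ is chosen after $j_0$.

*First construction.* Put $a_t=D_t^{-1/2}$ and $S_t=2^{j(t)}=2^{j_0+t}/D_t$. Given signs $\theta_v$, let $P$ have density
$$p=\prod_{t\in\mathcal T}(1+a_t\chi_t),\qquad\chi_t=\sum_{|v|=j(t)}\theta_v(\mathbf 1_{v^+}-\mathbf 1_{v^-}).$$
The levels $j(t)$ are distinct, so under $U_K$ the $\chi_t$ are independent uniform signs. The partial products therefore form an $L^2$-bounded martingale. Its limit $p$ is a probability density with $\int p^2=\prod(1+a_t^2)\le e$. By Cauchy–Schwarz,
$$\sum_{|v|=j(t)}s_v^2\le e/S_t. \tag{18}$$
Under $\Pi$, all the $\theta_v$ are independent and uniform.

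Fix $t$. For $|v|=j(t)$, write $P|_v=s_vP_v$, where $P_v$ is $U_v$ multiplied by the factors of $p$ at levels $j(t)$ and finer. Put
$$\zeta_v=\int(\varphi_{v^+}-\varphi_{v^-})\,dP_v,\qquad\delta_t=\int\varphi_{v^+}\,dU_{v^+}\asymp S_t^{-1/m}.$$
The masses $s_v$ depend only on coarser signs. Each $\zeta_v$ depends only on the signs of $v$ and its descendants, and $\mathbb E[\zeta_v\mid\theta_v]=a_t\delta_t\theta_v$. The integrand has zero mean under $U_v$, and the amplitudes at finer levels are at most $a_t$. Proposition 2 therefore gives $|\zeta_v|\le Ca_t\delta_t$.

For $z\in\{\pm1\}^{S_t}$, let $f_z=\sum_{|v|=j(t)}z_v(\varphi_{v^+}-\varphi_{v^-})$, so that $\int f_z\,dP=\sum_vz_vs_v\zeta_v$. Condition on the coarser signs and apply Hoeffding's inequality with (18). For some $c_1>0$ depending only on $m$, and every fixed $z$,
$$\Pi\Big\{\int f_z\,dP>\frac{a_t\delta_t}3\Big\}\le e^{-c_1S_t}, \tag{19}$$
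$$\Pi\Big\{\int f_z\,dP<\frac{2a_t\delta_t}3\ \Big|\ (\theta_v)_{|v|=j(t)}=z\Big\}\le e^{-c_1S_t}. \tag{20}$$

We now use soft covering (Wyner, 1975). Draw a list $\mathcal V_t$ of $\lceil e^{c_1S_t/2}\rceil$ independent uniform sign vectors. Let $\Pi_t$ draw the signs at level $j(t)$ uniformly from this list, and all other signs as under $\Pi$.

Fix those other signs, and let $p_0$ be the density $p$ with its $t$-th factor removed. For $N'=2^{t+1}$ observations, the likelihood ratio of any sign vector relative to $p_0$ has second moment $(1+a_t^2)^{N'}$. Compare the average of these ratios over the random list with their average over all sign vectors. By Cauchy–Schwarz, the expected $L^1$ distance is at most
$$\Big(\frac{(1+a_t^2)^{N'}}{|\mathcal V_t|}\Big)^{1/2}\le\exp\big(2^{-j_0}S_t-c_1S_t/4\big)\le e^{-c_1S_t/8}$$
for large $j_0$. Average over the other signs and fix a list that attains this bound. Since $S_t\ge2^t/t^2$, property 3 holds for all $N\le N'$ once $T_0$ is large.

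Let the losses be the zero function and all functions $a_t\delta_t/3-f_z$ with $t\in\mathcal T$ and $z\in\mathcal V_t$. By (19), the $\Pi$-probability that $J(P)\ne0$ is at most $\sum_t2e^{-c_1S_t/2}$. This gives property 1. Inequality (20) gives property 2, because $a_t\delta_t\asymp2^{-t/m}D_t^{1/m-1/2}$.

*Second construction.* Let $S_t=2^{j(t)}$ be the least power of two that is at least $2^{j_0+t}tD_t$. For each $t$, take $Y,Y'$ from Proposition 4 with $q=2t$ and $\gamma=1/(100D_t)$.

Under $\Pi$, attach an independent copy $Y_{t,v}$ of the corresponding $Y$ to each cell of level $j(t)$, for every $t\in\mathcal T$. Under $\Pi_t$, use $Y'$ in place of $Y$ at the single index $t$. Let $P$ have density proportional to
$$p=1+\sum_{t\in\mathcal T}\sum_{|v|=j(t)}(Y_{t,v}-1)\mathbf 1_v,$$
and take $P=U_K$ if $\int p=0$. For fixed $t$, write
$$p=\sum_{|v|=j(t)}Y_{t,v}\mathbf 1_v+p_{-t}.$$
The function $p_{-t}$ is nonnegative, is independent of the first sum, and has the same law under $\Pi$ and $\Pi_t$. It satisfies $\mathbb Ep_{-t}(\xi)\le1/400$ for all $\xi$. In particular, $p$ is nonnegative and almost surely integrable.

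For a set $A$ of cells at one of the levels $j(t)$, put $f_A=\sum_{v\in A}\varphi_v$. Let the losses be all functions $f_A-\frac12\int f_A\,dU_K$, including the one with $A=\emptyset$.

Under $\Pi$ we have $p\ge1$, and $\int p\le2$ with probability at least $0.99$. On this event $P\ge U_K/2$, so $J(P)=0$. This is property 1.

Under $\Pi_t$, take $A=\{v:Y_{t,v}=0\}$. Except with probability $2e^{-cS_t}$, we have $S_t/5\le|A|\le S_t/2$, and then $\int p\ge1/2$. By Markov's inequality, with probability at least $0.98$,
$$\int f_A\,p=\int f_A\,p_{-t}\le\frac18\int f_A\,dU_K.$$
On these events, $J(P)\le-\frac14\int f_A\,dU_K\le-cS_t^{-1/m}$. This is property 2.

For property 3, first observe a Poisson process with intensity $4Np$. It is the superposition of two independent processes. The one generated by $p_{-t}$ has the same law under both priors. The other places a Poisson$(4NY_{t,v}/S_t)$ number of uniform points in each cell $v$.

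For large $j_0$ we have $(4N/S_t)(2+8q^2/\gamma)\le q/12$. By Proposition 4, the laws of the process under the two priors are then within
$$S_t2^{-2t}\le2^{j_0+1}t^32^{-t}$$
in total variation. If the process has at least $N$ points, then $N$ of them, chosen in random order, form an i.i.d. sample from $P$. Under either prior, it has fewer than $N$ points with probability at most $2e^{-cS_t}+\Pr\{\mathrm{Poisson}(2N)<N\}$. Property 3 follows for large $T_0$. ∎

*Proof of Theorem 3(a).* Take $\mathcal T=\{T,\dots,T+D-1\}$, and let every $D_t$ be the power of two in $[D,2D)$. Apply Lemma 3 with the choice of $\Delta_t$ that corresponds to the larger term of $\psi(D,T)$. Since $T\le t<2T$, we have $\Delta_t\ge cN_t^{-1/m}\psi(D,t)$.

Put $p_t(P)=\Pr_P\{|\mathcal I_{N_t}|\ge\Delta_t\}$. By Lemma 3, some $P^*$ has an average of $p_t(P^*)$ over $\mathcal T$ of at least $3/4$. At least half of these $t$ must then satisfy $p_t(P^*)\ge1/2$. ∎

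*Proof of Theorem 3(b).* Choose $\delta\in(0,1)$ with $\kappa+2\delta<\kappa'$. Let $D_t$ be the power of two in $[t^{1+\delta},2t^{1+\delta})$, and let $\mathcal T$ consist of all sufficiently large $t$ with $D_t=D_{t-1}$. This set has density one. Since $\sum_t1/D_t<\infty$ and $D_t\le2D_{t-1}$ for large $t$, the hypotheses of Lemma 3 hold.

Use the first choice of $\Delta_t$ if $m\le6$, and the second if $m>6$. In either case, for large $t$,
$$\Delta_t\ge c\,(2^tt^{\kappa+2\delta})^{-1/m}\ge(N_t\log^{\kappa'}N_t)^{-1/m}.$$
With $p_t$ as above, the reverse Fatou lemma gives
$$\int\limsup_{T\to\infty}\frac1T\sum_{t\in\mathcal T,\ t\le T}p_t(P)\,d\Pi(P)\ge\frac34.$$
Choose $P^*$ for which the integrand is at least $3/4$. Then $\{t\in\mathcal T:p_t(P^*)\ge1/2\}$ has upper density at least $1/2$. ∎
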